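\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\STAB}{\mathrm{STAB}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\pq}{\mathfrak{q}}
\newcommand{\ph}{\mathfrak{h}}
\newcommand{\pf}{\mathfrak{f}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\enorm}[1]{\Vert #1\Vert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

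\title[Polynomial inequalities approximating polytopes]{Lower bounds for polynomial inequalities approximating combinatorial polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that there are graphs on $n$ vertices whose stable set polytope cannot be approximated within a factor $n^\delta$ by fewer than $n^{\delta\log n/\log k}$ polynomial inequalities of degree at most $k$. Here $\delta>0$ is an absolute constant, $n$ is large and $\log n\le k\le n^\delta$. The inequalities use no additional variables, but they need not be convex and their coefficients are arbitrary. For the cycle polytopes of suitable binary matroids the same bound holds for the factor $n^{1/2-\varepsilon}$, with $\delta$ depending on $\varepsilon$, although one quadratic inequality achieves $n^{1/2}$. For the travelling salesman polytope on $n$ cities, any finite ratio for metric costs requires $2^{\lfloor n/(520k^3)\rfloor}$ inequalities.
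\end{abstract}

\maketitle

\section{Introduction}

The number of polynomial inequalities needed to describe a polytope does not grow with the number of its facets. In dimension $n$ the theorem of Br\"ocker and Scheiderer gives the bound $n(n+1)/2$, see \cite{BCR}. Bosse, Gr\"otschel and Henk \cite{BGH} constructed $2n-1$ inequalities, and their conjecture that $n$ suffice was proved by Averkov and Br\"ocker \cite{AverkovBroecker}.

The motivation of \cite{BGH}, and of the earlier paper \cite{GH}, comes from combinatorial optimisation, where one would like to replace exponentially many linear inequalities by a manageable non-linear system. An exact description cannot be both short and of low degree, since the equation of each facet divides one of the polynomials (cf.~\cite[Proposition 2.1]{GH}, and \cite{AverkovBey} for the case of polygons). It was therefore asked in \cite[Section 4]{BGH} how well a polytope can be \emph{approximated} by a small number of simple polynomials, or by polynomials of degree $k$. Here we give a negative answer for travelling salesman polytopes and for certain stable set and cycle polytopes: polynomially many inequalities of degree $n^{o(1)}$ do not approximate them even roughly.

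For a single form the question is well understood. Barvinok \cite{Barvinok} showed that a centrally symmetric convex body in $\R^n$ is approximated within a factor $O(\sqrt{n/k})$ by one inequality of even degree $k\le n$, see also \cite{BarvinokVeomett}. Li \cite{Li} recently proved that no non-negative form does better for the cross-polytope. For systems of inequalities there are strong lower bounds on linear and semidefinite extended formulations, both exact and approximate \cite{FMPTW,BFPS,LRS,BoundedInd}. These do not apply to non-convex systems. Indeed, with additional variables every stable set polytope is the projection of a quadratic system of polynomial size, by the equations $y_i^2=y_i$ and Carath\'eodory's theorem. As in \cite{BGH}, we work in the original variables.

To state the results, let
\begin{equation*}
 \cP(\pp_1,\dots,\pp_N):=\{x : \pp_1(x)\ge0,\dots,\pp_N(x)\ge 0\},\qquad N\ge 1.
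\end{equation*}
We call this set an \emph{$(N,k)$-relaxation} of a set $P$ if it contains $P$ and all $\pp_l$ are real polynomials of total degree at most $k$. It need not be convex or connected. As in polyhedral combinatorics, one relaxation has to serve for all objective functions. For a graph $G$, let $\STAB(G)$ be the convex hull of the incidence vectors of its stable sets, and let $\alpha(G[U])$ be the largest size of a stable set contained in $U$. We write $\log$ for the binary logarithm.

\begin{theorem}\label{thm:stable}
There is a $\delta>0$ such that for every sufficiently large $n$ there is a graph $G$ on $n$ vertices with the following property. Let $\log n\le k\le n^\delta$, and let $S$ be an $(N,k)$-relaxation of $\STAB(G)$ with
\begin{equation}\label{eq:bound}
   N< n^{\delta\log n/\log k}.
\end{equation}
Then there are a point $x\in S\cap[0,1]^n$ and a set $U$ of vertices such that $\sum_{v\in U}x_v> n^\delta\,\alpha(G[U])$.
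\end{theorem}

The cycle polytopes of binary matroids were introduced by Barahona and Gr\"otschel \cite{BarahonaGroetschel} and include the cut polytopes of graphs. In $\pm1$-coordinates, which we use, they are the convex hulls of the subgroups of $\{-1,1\}^n$. For them we get the best possible exponent in the approximation factor.

\begin{theorem}\label{thm:matroid}
For every $\varepsilon\in(0,1/2)$ there is a $\delta>0$ such that for every sufficiently large $n$ we can construct a binary matroid on $n$ elements whose cycle polytope $P$ satisfies $P=-P$ and has the following properties.
\begin{enumerate}
\item[{\rm i)}] $P\subset\cP(n-\enorm{x}^2)\subset n^{1/2}P$.
\item[{\rm ii)}] If $2\le k\le n^\delta$ and \eqref{eq:bound} holds, then no $(N,k)$-relaxation of $P$ is contained in $n^{1/2-\varepsilon}P$.
\end{enumerate}
\end{theorem}

Let $Q_n$ be the travelling salesman polytope, i.e., the convex hull of the incidence vectors of the tours in the complete graph $K_n$. In this case the bound is exponential.

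\begin{theorem}\label{thm:tsp}
Let $k\geq 1$ and $N<2^{\lfloor n/(520k^3)\rfloor}$. Then every $(N,k)$-relaxation $S$ of $Q_n$ contains a convex combination $x$ of $2$-factors whose support is disconnected. In particular, for every $\rho\ge1$ there is a metric $c$ on the $n$ cities for which every tour is longer than $\rho\,(c\cdot x)$.
\end{theorem}

Thus one cannot avoid this bound by adding the degree equations and all $2$-matching inequalities for free. Taking for $k$ a small power of $n$ in the three theorems gives

\begin{corollary}
For all $a\ge1$ and $\varepsilon\in(0,1/2)$ there is a $b>0$ such that, for large $n$, the conclusions of Theorems \ref{thm:stable}, \ref{thm:matroid} ii) and \ref{thm:tsp} hold for all relaxations of the respective polytopes by at most $n^a$ inequalities of degree at most $n^b$.
\end{corollary}

Theorem \ref{thm:tsp} is proved by counting connected components, in the manner of Ben-Or \cite{BenOr}. The other two theorems need more. We show that a polynomial which is non-negative on a certain small convex body can be negative only on a set of very small Gaussian measure. Bounds of this kind follow from the pseudorandom generators for polynomial threshold functions of Kane \cite{KaneSmall}, O'Donnell, Servedio, Tan and Kane \cite{OSTK}, and Kelley and Meka \cite{KelleyMeka}. Their seed length, however, is polynomial in the reciprocal of the error, and in the version for systems \cite{YaoZhao} it is polynomial in $N$. In our setting this only covers $N<n$, which does not even include the $2n-1$ inequalities of \cite{BGH}. Kane \cite{KaneSub} obtained a subpolynomial dependence on the error for fixed degree. What we need is a statement about sets of measure $n^{-a}$, for arbitrary $a$, when the degree is a power of $n$. The obstacle is that such a set may be a very thin tube $\{\pq_1^2+\dots+\pq_r^2<\omega\}$, which moments of low order do not detect. The main new step is to aim at the set with random ellipsoids instead of random points, and to choose the dimension of the ellipsoids by a pigeonhole argument.

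In Section 2 we carry this out. In Section 3 we apply the result to the convex hull of a linear code and then prove the three theorems. Section 4 discusses what remains open.

\section{Hitting small semi-algebraic sets}

The standard Gaussian measure, in any dimension, is denoted by $\gamma$, and a Gaussian vector always has this distribution. A random vector $X$ is a \emph{$T$-design} if $\E\,\pq(X)=\int\pq\,d\gamma$ for all polynomials $\pq$ of degree at most $T$. If $X,X'$ are independent $T$-designs in the same space, then $(X,X')$ and $X\cos\theta+X'\sin\theta$ are $T$-designs as well. For a polynomial $\ph$, let $\nabla^t\ph$ be the tensor of all its partial derivatives of order $t$. The Euclidean norm of the entries of a vector or tensor is denoted by $\enorm{\cdot}$, so that $\enorm{\nabla^t\ph}^2/t!=\sum_{|\beta|=t}(\partial^\beta\ph)^2/\beta!$.

Let $\pp$ be a polynomial on $\R^m$ of degree at most $k$, $k\ge1$. For $\omega>0$ and $i\ge1$ we put
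\begin{equation*}
 B_i(\omega):=\Big\{(x_1,\dots,x_i)\in(\R^m)^i :
   \min_{u\in\R^i,\ \enorm{u}=1}\pp(u_1x_1+\dots+u_ix_i)<-\omega\Big\}.
\end{equation*}
So $B_i(\omega)$ consists of the tuples whose ellipsoid meets $\{\pp<-\omega\}$. It is open and invariant under permutations of $x_1,\dots,x_i$, and $\gamma(B_i(\omega))$ is non-decreasing in $i$. First we bound the degree of its boundary, independently of $m$.

\begin{lemma}\label{lem:boundary}
Let $i\geq 1$. For all but finitely many $\omega$ there is a non-zero real polynomial of degree at most $(2k)^{i+2}$ which vanishes on the boundary of $B_i(\omega)$.
\end{lemma}

\begin{proof}
Let $\pq(x,u)=\pp(\sum_s u_sx_s)$, which has degree at most $2k$, and let $V_\omega$ be the set of complex solutions $(x,u,\lambda)$ of
\begin{equation*}
  u_1^2+\dots+u_i^2=1,\qquad \pq(x,u)=-\omega,\qquad \nabla_u\pq(x,u)=\lambda u.
\end{equation*}
Let $W_\omega$ be the projection of $V_\omega$ to the $x$-space. At a boundary point of $B_i(\omega)$ the minimum in the definition equals $-\omega$. By Lagrange's rule such a point lies in $W_\omega$.

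If the constructible set $W_\omega$ is Zariski dense, then it contains a non-empty Zariski open set. Countably many such sets have a common point. But for each fixed complex $x$ the polynomial $\pq(x,\cdot)$ has only finitely many critical values on the smooth quadric $\sum u_s^2=1$. Hence $W_\omega$ is Zariski dense for only finitely many $\omega$.

For the other $\omega$ we use three standard facts from \cite{Heintz}, where the degree of an affine variety is the sum of the degrees of its irreducible components. By B\'ezout's inequality $\deg V_\omega\le2(2k)^{i+1}$. The degree does not increase when we pass to the closure of a linear image. Finally, a proper subvariety of degree $D$ lies in the zero set of a non-zero polynomial of degree at most $D$. The real or the imaginary part of this polynomial is as required.
\end{proof}

At a Gaussian point the gradient of a polynomial is rarely much larger than its value. This is due to Kane \cite{KaneGL}, and to Kelley and Meka \cite{KelleyMeka} for polynomial maps. We need a version in which the exceptional set is small \emph{relative to} $B_i(\omega)$.

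\begin{lemma}\label{lem:relative}
Let $v$ be a polynomial map of degree at most $D$, $D\geq 1$, from $(\R^m)^i$ to a Euclidean space. Then for every $R>0$
\begin{equation*}
 \gamma\big(B_i(\omega)\cap\{\enorm{\nabla v}>R\,\enorm{v}\}\big)\le
 \frac{3000\,i^2D^2}{R}\;\gamma(B_{i+1}(\omega)).
\end{equation*}
\end{lemma}

\begin{proof}
We begin with a trigonometric polynomial $q$ of degree at most $D$ and claim that, for $r>0$,
\begin{equation}\label{eq:circle}
  |q'(\theta)|>r|q(\theta)|\quad\text{for at most a fraction $8D^2/r$ of all angles $\theta$.}
\end{equation}
We may assume $q\ne0$ and $r\ge2D$. Write $q(\theta)=e^{-\ii D\theta}Q(e^{\ii\theta})$ with $\deg Q\le2D$. Then $|q'/q|\le D+\sum_\zeta|e^{\ii\theta}-\zeta|^{-1}$, where $\zeta$ runs through the roots of $Q$ with multiplicity. So for the angles in question $e^{\ii\theta}$ is within distance $4D/r$ of a root. A disc of radius $4D/r$ covers at most a fraction $4D/r$ of the unit circle, which gives \eqref{eq:circle}.

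Now let $x=(x_1,\dots,x_i)$, $g\in\R^m$ and $\xi$ be independent Gaussian vectors, with $\xi$ in the target space of $v$. Put
\begin{equation*}
 x(\theta)=(x_1\cos\theta+g\sin\theta,x_2,\dots,x_i),\qquad q(\theta)=\xi\cdot v(x(\theta)).
\end{equation*}
Rotating the pair $(x_1,g)$ preserves its distribution. Hence the distribution of $(x(\theta),q(\theta),q'(\theta))$ does not depend on $\theta$. Moreover, if $x(\theta)\in B_i(\omega)$ for some $\theta$, then $(x,g)\in B_{i+1}(\omega)$. Averaging over $\theta$ and using \eqref{eq:circle} we get
\begin{equation}\label{eq:average}
  \Pr\big[x\in B_i(\omega),\ |q'(0)|>r|q(0)|\big]\le\frac{8D^2}{r}\,\gamma(B_{i+1}(\omega)).
\end{equation}

Let $A=\nabla_1v(x)$ be the derivative with respect to $x_1$, and fix an $x$ with $\enorm{A}>12r\enorm{v(x)}$. The variable $q'(0)=\xi\cdot Ag$ has second moment $\enorm{A}^2$ and fourth moment at most $9\enorm{A}^4$. By the Paley--Zygmund inequality $|q'(0)|\ge\enorm{A}/2$ with probability at least $1/16$. By Chebyshev's inequality $|q(0)|>6\enorm{v(x)}$ with probability at most $1/36$. Thus $|q'(0)|>r|q(0)|$ with probability at least $1/30$, and \eqref{eq:average} yields
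\begin{equation*}
 \gamma\big(B_i(\omega)\cap\{\enorm{\nabla_1v}>12r\enorm{v}\}\big)\le\frac{240D^2}{r}\,\gamma(B_{i+1}(\omega)).
\end{equation*}
The same holds for $x_2,\dots,x_i$ in place of $x_1$. We choose $12r=R/\sqrt i$ and add the $i$ estimates.
\end{proof}

For a non-zero polynomial $\ph$ of degree at most $D$ and for $\tau>0$ we collect all derivatives in the vector
\begin{equation*}
  J_\ph(x):=\Big(\frac{\tau^t}{\sqrt{t!}}\,\nabla^t\ph(x)\Big)_{t=0,\dots,D}.
\end{equation*}
It never vanishes, and its coordinate with index $0$ is $\ph(x)$. The next lemma allows us to exchange a small Gaussian summand for a design. The idea of doing so after damping the indicator function at points with large derivatives is taken from \cite{KaneSmall,KelleyMeka}. We use a different damping factor, and our set need not be determined by the sign of $\ph$.

\begin{lemma}\label{lem:exchange}
Let $\ph\ne0$ be a polynomial on $\R^d$ of degree at most $D$, $D\ge1$, which vanishes on the boundary of an open set $B$. Let $\ell\ge2$ be even, and put
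\begin{equation*}
  \Phi(x):=\one_B(x)\left(\frac{\ph(x)}{\enorm{J_\ph(x)}}\right)^{2\ell}.
\end{equation*}
Let $X$ be an $\ell D$-design, let $g$ be Gaussian, and let $0<\sigma\le2^{-11}\tau/\sqrt{\ell D}$. Then for every $y\in\R^d$
\begin{equation*}
  |\E\,\Phi(y+\sigma X)-\E\,\Phi(y+\sigma g)|\le 11\,\ell D\,32^{-\ell}.
\end{equation*}
\end{lemma}

\begin{proof}
We may assume that $X$ and $g$ are independent. The polynomial $\bar\ph(x)=\E\,\ph(x+\sigma g)$ is non-zero and has the same degree as $\ph$. Write $\bar J=J_{\bar\ph}$. Let $H_\beta$ be the Hermite polynomials, normalised by $\E\,H_\beta(g)^2=\beta!$. Gaussian integration by parts gives the expansion
\begin{equation*}
  J_\ph(y+\sigma w)=\sum_\beta\frac{\sigma^{|\beta|}}{\beta!}\,\partial^\beta\bar J(y)\,H_\beta(w).
\end{equation*}
The part with $|\beta|=t$ has squared $L^2(\gamma)$-norm
\begin{equation*}
 \frac{\sigma^{2t}}{t!}\enorm{\nabla^t\bar J(y)}^2
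 =\Big(\frac\sigma\tau\Big)^{2t}\sum_{s=t}^D\binom st\frac{\tau^{2s}}{s!}\enorm{\nabla^s\bar\ph(y)}^2
 \le\Big(\frac{\sigma^2D}{\tau^2}\Big)^t\enorm{\bar J(y)}^2.
\end{equation*}
By hypercontractivity \cite[Chapters 9 and 11]{ODonnell} the $L^\ell(\gamma)$-norm of a polynomial of degree $t$ is at most $\ell^{t/2}$ times its $L^2(\gamma)$-norm. By Minkowski's inequality this also holds for polynomial maps. Hence
\begin{equation*}
  J_\ph(y+\sigma w)=\enorm{\bar J(y)}\,\big(a+\Delta(w)\big),
\end{equation*}
where $a$ is a unit vector and $\Delta$ is a polynomial map of degree at most $D$ whose $L^\ell(\gamma)$-norm is at most $\sum_{t\ge1}2^{-11t}\le2^{-10}$. Since $\enorm{\Delta}^\ell$ is a polynomial of degree at most $\ell D$, we have
\begin{equation}\label{eq:moment}
  \E\,\enorm{\Delta(W)}^\ell\le 32^{-2\ell}\quad\text{for every $\ell D$-design $W$.}
\end{equation}
With $\Psi(\xi)=(\xi_0/\enorm{\xi})^{2\ell}\in[0,1]$ we can write $\Phi(y+\sigma w)=\one_B(y+\sigma w)\Psi(a+\Delta(w))$.

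Suppose first that $|a_0|\le1/32$. By \eqref{eq:moment} we have $\enorm{\Delta(W)}\le1/32$ except with probability $32^{-\ell}$, and then $\Psi(a+\Delta(W))\le(2/31)^{2\ell}$. So both expectations lie in $[0,2\cdot32^{-\ell}]$, and we are done.

Now let $|a_0|>1/32$. The function $\theta\mapsto\Delta_0(X\cos\theta+g\sin\theta)^\ell$ is a non-negative trigonometric polynomial of degree at most $\ell D$. Its Fourier coefficients are bounded by its mean, so its maximum is at most $2\ell D+1$ times its mean. By \eqref{eq:moment} this maximum is less than $32^{-\ell}$, except with probability
\begin{equation*}
  \mu:=(2\ell D+1)\,32^{-\ell}.
\end{equation*}
Outside the exceptional event $\ph$ has no zero on the curve $y+\sigma(X\cos\theta+g\sin\theta)$, and so $\one_B(y+\sigma X)=\one_B(y+\sigma g)$. Fixing a suitable value of $g$, we find a constant $b\in\{0,1\}$ which differs from $\one_B(y+\sigma X)$ with probability at most $\mu$. It then differs from $\one_B(y+\sigma g)$ with probability at most $2\mu$. Therefore the difference to be estimated is at most
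\begin{equation}\label{eq:difference}
  3\mu+|\E\,\Psi(a+\Delta(X))-\E\,\Psi(a+\Delta(g))|.
\end{equation}

Let $\Pi=\Pi_0+\dots+\Pi_{\ell-1}$, where $\Pi_t$ is the homogeneous term of degree $t$ in the Taylor series of $\xi\mapsto\Psi(a+\xi)$. For real $\xi$ and complex $\zeta$ with $|\zeta|\,\enorm{\xi}\le1/4$ we have
\begin{equation*}
 \left|\frac{(a_0+\zeta\xi_0)^{2}}{1+2\zeta\, a\cdot\xi+\zeta^2\enorm{\xi}^2}\right|^\ell\le\Big(\frac{25/16}{7/16}\Big)^\ell\le4^\ell,
\end{equation*}
and Cauchy's estimate gives $|\Pi_t(\xi)|\le4^\ell(4\enorm{\xi})^t$. It follows that
\begin{equation*}
  |\Psi(a+\xi)-\Pi(\xi)|\le3\,(32\enorm{\xi})^\ell\qquad\text{for all }\xi\ne-a.
\end{equation*}
Indeed, for $\enorm{\xi}\le1/8$ we sum the tail of the series. For $\enorm{\xi}>1/8$ we use $\Psi\le1$ and $|\Pi_t(\xi)|\le2^{-t}(32\enorm{\xi})^\ell$, $t<\ell$. Now $\Pi\circ\Delta$ has degree at most $\ell D$, so it has the same expectation at $X$ and at $g$. By \eqref{eq:moment} the expression \eqref{eq:difference} is at most $3\mu+6\cdot32^{-\ell}\le11\,\ell D\,32^{-\ell}$.
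\end{proof}

The three lemmas combine to the main tool of this paper. The point is that the measure $M^{-j}$ may be far smaller than the reciprocal of the number of summands.

\begin{proposition}\label{prop:hitting}
There is an absolute constant $M_0$ with the following property. Let $j,k\ge1$ and $M\ge M_0$ be integers with $(2k)^{j+2}\le M$. Let $X$ be an $M^2$-design in $\R^m$, let $X_{s,t}$ be independent copies of $X$, and put
\begin{equation*}
   Z_s=M^{-7}\sum_{t=1}^{M^{14}}X_{s,t},\qquad 1\le s\le j.
\end{equation*}
If $\deg\pp\le k$ and $\gamma(\{\pp<0\})>M^{-j}$, then with probability at least $M^{-14j}$ there is a unit vector $u\in\R^j$ with $\pp(u_1Z_1+\dots+u_jZ_j)<0$.
\end{proposition}

\begin{proof}
Note that $j\le\log M$. Choose $\omega>0$ such that $\gamma(\{\pp<-\omega\})>M^{-j}$ and such that Lemma \ref{lem:boundary} applies for $i=1,\dots,j$. Since $\gamma(B_1(\omega))>M^{-j}$ and $\gamma(B_{j+1}(\omega))\le1$, there is an $i\le j$ with
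\begin{equation*}
   \gamma(B_{i+1}(\omega))\le M\,\gamma(B_i(\omega)).
\end{equation*}
Let $B=B_i(\omega)$, and let $\ph\ne0$ be a polynomial of degree at most $D:=M$ vanishing on its boundary. We apply Lemma \ref{lem:relative} with $R=M^5$ to the maps $\nabla^t\ph$, $0\le t<M$. The exceptional sets have total measure at most $3000j^2M^{-1}\gamma(B)\le\gamma(B)/2$. On the rest of $B$ we have $\enorm{\nabla^t\ph}\le M^{5t}|\ph|$ for all $t$. With $\tau=M^{-5}$ this gives $\enorm{J_\ph}^2\le4\ph^2$ there.

Let $\ell$ be the even integer with $M^{6j}\le2^\ell<4M^{6j}$. For large $M$ we have $\ell\le M$, and the function $\Phi$ of Lemma \ref{lem:exchange} satisfies
\begin{equation*}
   \int\Phi\,d\gamma\ge\tfrac12M^{-j}4^{-\ell}.
\end{equation*}
A Gaussian vector in $(\R^m)^i$ is $\sigma=M^{-7}$ times a sum of $M^{14}$ independent Gaussian vectors. We replace them, one at a time, by the $M^2$-designs $(X_{1,t},\dots,X_{i,t})$. Since $\ell D\le M^2$ and $\sigma\le2^{-11}M^{-6}$, Lemma \ref{lem:exchange} applies to each step, conditionally on the other summands. As $8^\ell\ge M^{17+j}$, the total error is at most
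\begin{equation*}
  11M^{16}32^{-\ell}\le\tfrac14M^{-j}4^{-\ell}.
\end{equation*}
Hence
\begin{equation*}
 \Pr[(Z_1,\dots,Z_i)\in B]\ge\E\,\Phi(Z_1,\dots,Z_i)\ge\tfrac14M^{-j}4^{-\ell}\ge M^{-14j}.\qedhere
\end{equation*}
\end{proof}

\section{Counting polynomial inequalities}

We now need a polytope with few vertices which, after a moderate dilation, contains the ellipsoids of Proposition \ref{prop:hitting}. It comes from the usual construction of random bits with bounded independence.

\begin{definition}\label{def:code}
Let $m,M\ge2$ be integers with $\log m\le M\le\sqrt m$. Let $q$ be the least power of $2$ with $q\ge m$, let $a_1,\dots,a_m\in\F_q$ be distinct, and let $\mathrm{Tr}\colon\F_q\to\F_2$ be the trace. We put
\begin{equation*}
  \cC:=\Big\{\big((-1)^{\mathrm{Tr}\,f(a_i)}\big)_{i=1}^m : f\in\F_q[t],\ \deg f<M^2\Big\},
\end{equation*}
\begin{equation*}
  P_{m,M}:=\conv\,\cC,\qquad K_{m,M}:=M^9P_{m,M}\cap[-\log^2m,\log^2m]^m.
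\end{equation*}
\end{definition}

The set $\cC$ is a group under coordinatewise multiplication. It contains $-\one$ and has at most $(2m)^{M^2}$ elements. By interpolation, any $M^2$ coordinates of a uniformly chosen element of $\cC$ are independent uniform signs.

\begin{lemma}\label{lem:code}
Let $m,M$ be as in Definition \ref{def:code}, with $M$ larger than an absolute constant, and let $k\ge2$ and $(2k)^6\le M$. If $S$ is an $(N,k)$-relaxation of $K_{m,M}$ and
\begin{equation*}
   N\le\tfrac12M^{\log M/(4\log k)},
\end{equation*}
then $\gamma(S)\ge1/2$.
\end{lemma}

\begin{proof}
Write $P=P_{m,M}$ and $K=K_{m,M}$. The integer $j=\lfloor\log M/\log(2k)\rfloor-2$ satisfies $(2k)^{j+2}\le M$ and $j\ge\log M/(4\log k)$. So it suffices to show $\gamma(\{\pp<0\})\le M^{-j}$ for every $\pp$ of degree at most $k$ which is non-negative on $K$.

Let $c^1,c^2,\dots$ be independent uniform elements of $\cC$. Let $U_i\in[0,1]$ be the number with binary digits $(1+c^s_i)/2$, $s=1,2,\dots$, and let $X_i$ be the $U_i$-quantile of the standard normal distribution. Any $M^2$ coordinates of $X=(X_1,\dots,X_m)$ are independent and standard normal, so $X$ is an $M^2$-design.

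Except with probability $m^22^{-4M}+2me^{-2M}\le2^{-M}$, the strings formed by the first $4M$ digits of $U_1,\dots,U_m$ are distinct and all $|X_i|\le2\sqrt M$. We claim that then $X\in22M^{3/2}P$. A non-empty level set $L_\theta=\{i:X_i>\theta\}$ consists of all $i$ whose string is lexicographically at least a certain string. Hence it is a disjoint union of at most $4M+1$ sets, each given by prescribing an initial segment of the digits. The incidence vector of such a set has the form $\prod_s(\one\pm c^s)/2$, which is an average of elements of $\cC$. So $\one_{L_\theta}\in(4M+1)P$, and the claim follows from
\begin{equation*}
   X=-2\sqrt M\,\one+\int_{-2\sqrt M}^{2\sqrt M}\one_{L_\theta}\,d\theta.
\end{equation*}

Now form $Z_1,\dots,Z_j$ as in Proposition \ref{prop:hitting}. Except with probability $jM^{14}2^{-M}$, all points $\sum u_sZ_s$ with $\enorm{u}=1$ lie in $22\sqrt j\,M^{17/2}P\subset M^9P$. Each coordinate of each $Z_s$ is standard normal. Therefore all these points also lie in $[-\log^2m,\log^2m]^m$, except with probability $2jm\exp(-\log^4m/(2j))$. Since $j\le\log M\le\log m$, the two probabilities add up to less than $M^{-14j}$ when $M$ is large. If we had $\gamma(\{\pp<0\})>M^{-j}$, then Proposition \ref{prop:hitting} would give a point of $K$ at which $\pp$ is negative.
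\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matroid}]
Let $M=\lfloor n^{\varepsilon/11}\rfloor$ and $P=P_{n,M}$. All vertices of $P$ have norm $\sqrt n$. For a unit vector $u$ the mean of $(u\cdot c)^2$ over $c\in\cC$ is $1$. As $P=-P$, it follows that $P$ contains the unit ball, which proves i).

Let $S$ be an $(N,k)$-relaxation of $P$ with $S\subset\rho P$. If $\delta$ is small enough in terms of $\varepsilon$, then the assumptions of ii) allow us to apply Lemma \ref{lem:code} to $M^9S$. So $\gamma(\rho M^9P)\ge1/2$. On the other hand, with probability tending to $1$ a Gaussian vector $g$ satisfies
\begin{equation*}
  \enorm{g}^2\ge n/2\qquad\text{and}\qquad\max_{c\in\cC}\,c\cdot g\le2M\sqrt{n\ln(2n)},
\end{equation*}
the latter by a union bound. Some such $g$ lies in $\rho M^9P$, and then
\begin{equation*}
 n/2\le g\cdot g\le2\rho M^{10}\sqrt{n\ln(2n)}.
\end{equation*}
For large $n$ this gives $\rho>n^{1/2-\varepsilon}$.
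\end{proof}

For Theorem \ref{thm:stable} we map $K_{m,M}$ into a stable set polytope by polynomials of small degree, in such a way that most Gaussian points land far outside. We use the PCP theorem in the form of assignment testers, or PCPs of proximity \cite[Section 9]{Dinur}, see also \cite{BGHSV}:
\begin{quote}
There is a $\kappa_0>0$ such that for every Boolean circuit of size $s$ there is a $3$-CNF formula of size $s^{O(1)}$, in the inputs of the circuit and auxiliary variables, with the following properties. Every accepted input extends to a satisfying assignment. Every extension of an input of relative Hamming distance $d$ from the accepted inputs violates at least a fraction $\kappa_0d$ of the clauses.
\end{quote}
To obtain a point of a stable set polytope which does not depend on the auxiliary variables, we permute the colours of a $3$-colouring at random. This is the zero-knowledge device of \cite{GMW}. The connection between zero knowledge and fractional colourings is due to Feige and Kilian \cite{FeigeKilian}.

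\begin{lemma}\label{lem:gap}
There is an absolute constant $\kappa\in(0,1/2]$ with the following property. Let $m$ be large and $M=\lfloor m^{1/50}\rfloor$. Then there are a graph $H$ on a vertex set $V$ of size $m^{O(1)}$, a number $A\ge1/24$ and a polynomial map $\varphi\colon\R^m\to\R^V$ of degree $O(\log^4m)$ such that
\begin{enumerate}
\item[{\rm i)}] $\varphi(K_{m,M})\subset\STAB(H)$;
\item[{\rm ii)}] for all $g$ in a set of Gaussian measure at least $2/3$ we have $\varphi(g)\in[0,1]^V$, and there is a set $V_g\subset V$ with
\begin{equation*}
   \sum_{v\in V_g}\varphi(g)_v\ge A|V|,\qquad \alpha(H[V_g])\le(1-\kappa/2)A|V|.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=M^{19}$, and let $Y\subset\{0,1\}^m$ consist of the incidence vectors of the sets
\begin{equation*}
  \{i: c^1_i+\dots+c^r_i\ge b\},\qquad c^1,\dots,c^r\in\cC,\quad b\in\{-r,\dots,r+1\}.
\end{equation*}
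Then $|Y|\le(2r+2)(2m)^{M^{21}}\le2^{\sqrt m}$. We call $y\in\{0,1\}^m$ \emph{far} if it differs from each element of $Y$ in at least $m/4$ coordinates.

Membership in $Y$ is verified by a circuit of size $m^{O(1)}$, given as a witness the number $b$ and polynomials defining $c^1,\dots,c^r$. We let this circuit read as many copies of $y$ as the witness has bits, and check that they agree. We apply the PCP theorem to it and identify the copies afterwards. The result is a $3$-CNF formula of size $m^{O(1)}$ in $y_1,\dots,y_m$ and further variables. Every $y\in Y$ extends to a satisfying assignment, and every extension of a far $y$ violates at least a fraction $\kappa_0/8$ of the clauses.

Next we use the standard reduction to $3$-colouring. There is a triangle on three nodes $\mathsf T,\mathsf F,\mathsf B$. The two literals of each variable form a triangle with $\mathsf B$. Each clause has a gadget of bounded size attached to its literals and to $\mathsf T,\mathsf F,\mathsf B$. A proper colouring of the triangle $\mathsf{TFB}$ and of the triangles of these literals extends to the gadget if and only if one of the literals has the colour of $\mathsf T$. In addition we join the node $y_i$ to $\mathsf F$ by an edge $e$ with label $\lambda_e(y)=y_i$, and to $\mathsf T$ by an edge with label $\lambda_e(y)=1-y_i$. All other edges get the label $\lambda_e=1$. The labels are affine functions on $\R^m$. For $y\in\{0,1\}^m$ we call $e$ \emph{active} if $\lambda_e(y)=1$.

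For each clause we list the edges of its gadget, of the triangle $\mathsf{TFB}$ and of the triangles of its variables, and the two additional edges of each $y_i$ occurring in it. Let $\cE$ be the disjoint union of these lists. The number of active entries is $a|\cE|$, where $a\in[1/2,1]$ does not depend on $y$. For $y\in Y$ there is a $3$-colouring which is proper on all active edges. Conversely, given any $y$ and any $3$-colouring, extend $y$ by calling a further variable true if its node has the colour of $\mathsf T$. Then every violated clause has an improperly coloured active edge in its list. The lists have bounded length. So for an absolute constant $\kappa\in(0,1/2]$ we have:
\begin{equation}\label{eq:sound}
 \text{if $y$ is far, no $3$-colouring is proper on more than $(a-\kappa)|\cE|$ active entries.}
\end{equation}

Let $V$ be the set of pairs $(e,\chi)$, where $e\in\cE$ and $\chi$ is one of the six proper colourings of the two ends of $e$. Two pairs are adjacent in $H$ if they give different colours to some node. Define an affine map $\psi\colon\R^m\to\R^V$ by
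\begin{equation*}
   \psi(w)_{(e,\chi)}=\lambda_e(w)/6.
\end{equation*}
For $y\in Y$, take a colouring which is proper on the active edges and permute the three colours uniformly at random. Its restrictions to the active entries form a stable set of $H$ with expected incidence vector $\psi(y)$. Hence
\begin{equation}\label{eq:complete}
   \psi(\conv\,Y)\subset\STAB(H).
\end{equation}

Put $\eta=\kappa/14$. Let $f\colon\R\to[\eta,1-\eta]$ be the continuous function which equals $\eta$ on $(-\infty,-\eta]$, equals $1-\eta$ on $[\eta,\infty)$, and is affine in between. Its Lipschitz constant is at most $1/(2\eta)$. A Bernstein polynomial $\pf$ of degree $O(\log^4m)$ satisfies $|\pf-f|\le\eta^2/2$ on $[-\log^2m,\log^2m]$. We apply $f$ and $\pf$ to vectors coordinatewise and set
\begin{equation*}
   \varphi(z)=(1-\eta)\,\psi(\pf(z)),\qquad A=(a-\kappa/2)/6.
\end{equation*}

To prove i), let $z\in K_{m,M}$. As in Maurey's sampling argument, draw $c^1,\dots,c^r$ independently from a distribution on $\cC$ with mean $M^{-9}z$, and put $z'=M^9r^{-1}\sum_sc^s$. By Hoeffding's inequality $|z'_i-z_i|>\eta^3$ has probability at most $2\exp(-M\eta^6/2)<1/m$. So we can fix $c^1,\dots,c^r$ such that this happens for no $i$. Then $|\pf(z_i)-f(z'_i)|\le\eta^2$ for all $i$. Since $\lambda_e(f(z'))\ge\eta$ for all $e$, we get
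\begin{equation*}
   0\le\varphi(z)\le(1-\eta)(1+\eta)\,\psi(f(z'))\le\psi(f(z')).
\end{equation*}
The vector $f(z')$ is the average over $\theta\in[0,1]$ of the incidence vectors of $\{i:f(z'_i)>\theta\}$. These belong to $Y$, because $f$ is monotone. Now i) follows from \eqref{eq:complete}, since $\STAB(H)$ is down-monotone in the non-negative orthant.

To prove ii), let $g$ be Gaussian and let $y$ be the incidence vector of $\{i:g_i>0\}$. Then $y$ is far except with probability $|Y|e^{-m/8}$, and all $|g_i|\le\log^2m$ with probability tending to $1$. By Markov's inequality, with probability at least $3/4$ at most $4\eta|\cE|$ entries have a label involving an index $i$ with $|g_i|<\eta$. For large $m$ all three events hold with probability at least $2/3$. In this case $\pf(g)\in[0,1]^m$, and $|\pf(g_i)-y_i|\le2\eta$ whenever $|g_i|\ge\eta$. Let $V_g$ be the set of pairs $(e,\chi)$ with $e$ active for $y$. As $|V|=6|\cE|$, we obtain
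\begin{equation*}
  \sum_{v\in V_g}\varphi(g)_v\ge(1-\eta)(a-6\eta)|\cE|\ge(a-7\eta)|\cE|=A|V|.
\end{equation*}
A stable subset of $V_g$ contains at most one pair for each entry, and its pairs are restrictions of a single $3$-colouring. By \eqref{eq:sound} its size is at most $(a-\kappa)|\cE|\le(1-\kappa/2)A|V|$.
\end{proof}

It remains to amplify this gap, which we do by the randomised graph products of Berman and Schnitger \cite{BermanSchnitger}.

\begin{proof}[Proof of Theorem \ref{thm:stable}]
With the notation of Lemma \ref{lem:gap} let $d=\lceil\log m\rceil$. There is an absolute constant $C\geq 1$ such that $|V|\,d\,48^{2d}\le m^C$ for all large $m$. Given $n$, we take $m=\lfloor n^{1/C}\rfloor$.

There are at most $2^{|V|d}$ product sets $R_1\times\dots\times R_d\subset V^d$. Draw $n$ tuples from $V^d$ independently and uniformly. By Hoeffding's inequality and a union bound, there is an outcome in which, for every product set, the fraction of the tuples lying in it differs from its density in $V^d$ by at most
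\begin{equation*}
 48^{-d}\le(A/2)^d.
\end{equation*}
These $n$ tuples, with repetitions, are the vertices of $G$. Two of them are adjacent if they are adjacent in $H$ in at least one position. Thus a set of vertices is stable in $G$ if and only if it lies in a product of stable sets of $H$. Define $\Theta\colon\R^m\to\R^n$ by
\begin{equation*}
   \Theta(z)_{(v_1,\dots,v_d)}=\varphi(z)_{v_1}\cdots\varphi(z)_{v_d}.
\end{equation*}
For $z\in K_{m,M}$, take $d$ independent random stable sets of $H$ with expected incidence vector $\varphi(z)$. Their product shows that $\Theta(z)\in\STAB(G)$.

Now let $S$ be as in the theorem. The degree of $\Theta$ is $O(\log^5m)$ and $k\ge\log n$. So for large $n$ the set $\Theta^{-1}(S)$ is an $(N,k^7)$-relaxation of $K_{m,M}$. Since $M$ is at least a fixed positive power of $n$, Lemma \ref{lem:code} applies if $\delta$ is small enough, and $\gamma(\Theta^{-1}(S))\ge1/2$. Hence there is a $g$ as in Lemma \ref{lem:gap} ii) with $x:=\Theta(g)\in S$. Clearly $x\in[0,1]^n$.

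Let $U$ be the set of vertices of $G$ lying in $V_g^d$. The function $\prod_s\one_{V_g}(v_s)\varphi(g)_{v_s}$ on $V^d$ is an average of indicator functions of product sets, and its mean is at least $A^d$. By the choice of the tuples,
\begin{equation*}
  \sum_{v\in U}x_v\ge n\big(A^d-(A/2)^d\big)\ge\tfrac12\,nA^d.
\end{equation*}
A stable subset of $U$ lies in a product of stable subsets of $V_g$, and so
\begin{equation*}
  \alpha(G[U])\le n\big((1-\kappa/2)^dA^d+(A/2)^d\big)\le2n(1-\kappa/2)^dA^d.
\end{equation*}
The quotient is at least $\frac14(1-\kappa/2)^{-d}$, which exceeds $n^\delta$ for small $\delta$ and large $n$.
\end{proof}

The last proof does not use Section 2. We map a subdivided box to the $2$-factor polytope by quadratic polynomials. The walls of the cells are sent into $Q_n$, and their centres to points with disconnected support.

\begin{proof}[Proof of Theorem \ref{thm:tsp}]
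Let $r=\lfloor n/(520k^3)\rfloor$, which is positive as $N\ge1$. Put $L=4k$ and $W=4L^2$. Let $\Gamma$ be the graph formed by $r$ internally disjoint paths of length $L$ between two nodes, and let $(i,a)$ denote the $a$-th edge of the $i$-th path.

We partition the vertices of $K_n$ into cycles, one for each node of $\Gamma$. For each edge $e$ of $\Gamma$ we choose paths $u_0\dots u_W$ and $u'_0\dots u'_W$ in the cycles of its two ends, such that all chosen paths are vertex-disjoint. This can be arranged because $2rL(W+1)\le520rk^3\le n$. For $1\le b\le W$, the \emph{switch} $(e,b)$ replaces the edges $u_{b-1}u_b$, $u'_{b-1}u'_b$ by $u_{b-1}u'_b$, $u'_{b-1}u_b$. Every set of switches produces a $2$-factor, whose incidence vector is an affine function $\psi$ of the incidence vector $\xi\in\{0,1\}^{E(\Gamma)\times\{1,\dots,W\}}$ of the set.

After switching, the two paths belonging to $e$ join $u_0$ to $u_W$ and $u'_0$ to $u'_W$ if the number of switches at $e$ is even. They join these ends crosswise if it is odd. So the number of cycles of the $2$-factor depends only on these parities. A single switch between two different cycles merges them. Hence the $2$-factor is a tour whenever the edges with an odd number of switches form a spanning tree of $\Gamma$.

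For $z\in[0,2L]^r$ and $e=(i,a)$ put
\begin{equation*}
   f_e(z)=(z_i-2a+1)^2\in[0,W-1],
\end{equation*}
and let $\varphi(z)=\psi(\xi)$, where $\xi_{e,b}=f_e(z)/W$. Then $\varphi$ is a quadratic map whose values are convex combinations of $2$-factors. The vector $(f_e/W)\one\in\R^W$ is always a convex combination of $0$ and $\one$, which have even weight. If $f_e\ge1$, it is also a convex combination of the $0/1$-vectors of weights $1$ and $W-1$, which are odd. We can make these choices independently for the different edges. Therefore $\varphi(z)\in Q_n$ whenever the edges with $f_e(z)\ge1$ contain a spanning tree of $\Gamma$.

Divide $[0,2L]^r$ into the $L^r$ cells $\prod_i[2a_i-2,2a_i]$, $1\le a_i\le L$. For every $z$, each of the $r$ paths of $\Gamma$ has at most one edge with $f_e(z)<1$. On the boundary of a cell some $z_i$ is an even integer, and then the $i$-th path has no such edge. So $\varphi$ maps the boundaries of all cells into $Q_n$. At the centre of a cell each path has an edge with $f_e(z)=0$. These edges form a cut of $\Gamma$, and so the support of $\varphi(z)$ is disconnected.

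Let $\pp$ be one of the polynomials defining $S$. Then $\pq=\pp\circ\varphi$ has degree at most $2k$ and is non-negative on the boundaries of all cells. Let $w$ be a sufficiently small regular value of $\nabla\pq$, which exists by Sard's theorem. In each cell at whose centre $\pq$ is negative, $\pq(z)-w\cdot z$ attains its minimum in the interior. This gives a non-degenerate solution of $\nabla\pq=w$, and by B\'ezout's theorem there are at most $(2k-1)^r$ of these. Since $N(2k-1)^r<L^r$, there is a centre $z$ with $x:=\varphi(z)\in S$.

Finally, let $U$ be the vertex set of a component of the support of $x$, and let $\eta>0$. Give the edges leaving $U$ the length $1+\eta$ and all other edges the length $\eta$. This is a metric $c$ for which every tour has length at least $2$, whereas $c\cdot x=\eta n$ is arbitrarily small.
\end{proof}

\begin{remark}
Some restriction on the degree is necessary in Theorem \ref{thm:tsp}. The spanning tree polynomial of $K_n$ has degree $n-1$. It has a positive minimum on $Q_n$ and vanishes at every point with disconnected support. So a single inequality of degree $n-1$ cuts off all such points.
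\end{remark}

\section{Outlook}

The bounds in Theorems \ref{thm:stable} and \ref{thm:matroid} are superpolynomial for all degrees $k=n^{o(1)}$, but they are never more than quasi-polynomial. We expect that in fact $k\log N\ge n^{\Omega(1)}$ is necessary, and we have not been able to prove this. The loss occurs in Lemma \ref{lem:boundary}, where each further dimension of the ellipsoid multiplies the degree by $2k$. An argument which follows one critical point on the ellipsoid, instead of all of them, might avoid it. It would also be interesting to know whether the factor $n^\delta$ in Theorem \ref{thm:stable} can be raised to $n^{1-\varepsilon}$, and where between about $n^{1/3}$ and $n$ the degree lies at which polynomially many inequalities begin to exclude all disconnected points.

For the programme proposed in \cite{BGH}, our results show that ``simple'' cannot in general mean ``of low degree'' if the system is to be small and to use only the original variables. They say nothing about polynomials of high degree which are easy to evaluate. The spanning tree polynomial, being a determinant, is one of these. How well few inequalities of that kind can approximate the polytopes of hard problems remains open.

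\begin{thebibliography}{99}

\bibitem{AverkovBey}
G.~Averkov and C.~Bey, \emph{Description of polygonal regions by polynomials of bounded degree}, arXiv:1002.0941.

\bibitem{AverkovBroecker}
G.~Averkov and L.~Br\"ocker, \emph{Minimal polynomial descriptions of polyhedra and special semialgebraic sets}, Adv. Geom. \textbf{12} (2012), 447--459.

\bibitem{BarahonaGroetschel}
F.~Barahona and M.~Gr\"otschel, \emph{On the cycle polytope of a binary matroid}, J. Combin. Theory Ser. B \textbf{40} (1986), 40--62.

\bibitem{Barvinok}
A.~Barvinok, \emph{Approximating a norm by a polynomial}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1807, Springer, 2003, 20--26.

\bibitem{BarvinokVeomett}
A.~Barvinok and E.~Veomett, \emph{The computational complexity of convex bodies}, Surveys on Discrete and Computational Geometry, Contemp. Math. 453, Amer. Math. Soc., 2008, 117--137.

\bibitem{BenOr}
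M.~Ben-Or, \emph{Lower bounds for algebraic computation trees}, Proc. 15th ACM STOC, 1983, 80--86.

\bibitem{BGHSV}
E.~Ben-Sasson, O.~Goldreich, P.~Harsha, M.~Sudan, and S.~Vadhan, \emph{Robust PCPs of proximity, shorter PCPs, and applications to coding}, SIAM J. Comput. \textbf{36} (2006), 889--974.

\bibitem{BermanSchnitger}
P.~Berman and G.~Schnitger, \emph{On the complexity of approximating the independent set problem}, Inform. and Comput. \textbf{96} (1992), 77--94.

\bibitem{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real algebraic geometry}, Springer, 1998.

\bibitem{BGH}
H.~Bosse, M.~Gr\"otschel, and M.~Henk, \emph{Polynomial inequalities representing polyhedra}, Math. Program. \textbf{103} (2005), 35--44.

\bibitem{BFPS}
G.~Braun, S.~Fiorini, S.~Pokutta, and D.~Steurer, \emph{Approximation limits of linear programs (beyond hierarchies)}, arXiv:1204.0957.

\bibitem{Dinur}
I.~Dinur, \emph{The PCP theorem by gap amplification}, J. ACM \textbf{54} (2007), Art. 12.

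\bibitem{BoundedInd}
\emph{Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence}, preprint, 2026, arXiv:2612.35578.

\bibitem{FeigeKilian}
U.~Feige and J.~Kilian, \emph{Zero knowledge and the chromatic number}, J. Comput. System Sci. \textbf{57} (1998), 187--199.

\bibitem{FMPTW}
S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, and R.~de~Wolf, \emph{Exponential lower bounds for polytopes in combinatorial optimization}, J. ACM \textbf{62} (2015), Art. 17.

\bibitem{GMW}
O.~Goldreich, S.~Micali, and A.~Wigderson, \emph{Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems}, J. ACM \textbf{38} (1991), no.~3.

\bibitem{GH}
M.~Gr\"otschel and M.~Henk, \emph{The representation of polyhedra by polynomial inequalities}, Discrete Comput. Geom. \textbf{29} (2003), 485--504.

\bibitem{Heintz}
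J.~Heintz, \emph{Definability and fast quantifier elimination in algebraically closed fields}, Theoret. Comput. Sci. \textbf{24} (1983), 239--277.

\bibitem{KaneSmall}
D.~M. Kane, \emph{A small PRG for polynomial threshold functions of Gaussians}, arXiv:1104.1209.

\bibitem{KaneSub}
D.~M. Kane, \emph{A pseudorandom generator for polynomial threshold functions of Gaussian with subpolynomial seed length}, arXiv:1210.1280.

\bibitem{KaneGL}
D.~M. Kane, \emph{The correct exponent for the Gotsman--Linial conjecture}, Comput. Complexity \textbf{23} (2014), 151--175.

\bibitem{KelleyMeka}
Z.~Kelley and R.~Meka, \emph{Random restrictions and PRGs for PTFs in Gaussian space}, arXiv:2103.14134.

\bibitem{LRS}
J.~R. Lee, P.~Raghavendra, and D.~Steurer, \emph{Lower bounds on the size of semidefinite programming relaxations}, arXiv:1411.6317.

\bibitem{Li}
X.~Li, \emph{Low-degree polynomial approximation of the cross-polytope}, preprint, 2026, arXiv:2609.17614.

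\bibitem{ODonnell}
R.~O'Donnell, \emph{Analysis of Boolean functions}, Cambridge University Press, 2014.

\bibitem{OSTK}
R.~O'Donnell, R.~A. Servedio, L.-Y. Tan, and D.~Kane, \emph{Fooling Gaussian PTFs via local hyperconcentration}, arXiv:2103.07809.

\bibitem{YaoZhao}
P.~Yao and M.~Zhao, \emph{A pseudorandom generator for functions of low-degree polynomial threshold functions}, arXiv:2504.10904.

\end{thebibliography}

\end{document}
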